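# Continuous-variable diving on fixed water networks: How fast can the domains shrink?

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-variable-diving heuristic of Choudhary, Dey and Sinahidis replaces the Hazen-Williams law on each pipe by a least squares line, solves the resulting model, and shrinks every flow domain by the factor $2/\eta$ around the solution. It fails when one of these models is infeasible. We ask which reduction factors $2<\eta\le4$ rule this out. We answer the question, up to constants, for networks with $m$ pipes of fixed diameter, one reservoir, no pressure bounds, and wide initial domains centered at zero. When the domains have equal widths, the worst-case threshold is $\eta=2+\exp(-\Theta(m))$. The networks that force this bound have exponentially varying resistances and act on the iterates as amplifiers. When the widths are chosen so that all pipes dissipate the same power at the ends of their initial domains, the threshold is $\eta=2+\Theta(m^{-1/2})$, with no restriction on the resistances. No rule that computes a width from the resistance of the pipe achieves a better order.

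*Keywords:* Hazen-Williams equation; Diving heuristic; Domain reduction; Worst-case analysis.

## 1. Introduction and background

Frictional pressure loss is the main source of nonlinearity in water network design. Piecewise linear models that are fine enough to give hydraulically feasible designs are often too large to solve (Bragalli et al., 2012). Choudhary, Dey & Sahinidis propose the continuous-variable-diving (CVD) heuristic as an alternative. It fits one line per pipe over the current flow domain, solves a mixed-integer linear program (MILP), and recenters and shrinks the domains. With this method, they improve the best known solutions of three benchmark instances.

Their Proposition 4.1 bounds the number of MILPs by a multiple of $1/\log(\eta/2)$, where $\eta>2$ is the reduction factor. It does not say whether the last MILP is feasible. In their Table 10, raising $\eta$ from 3 to 4 makes three instances infeasible, and lowering it to 2.5 makes a different one infeasible. This raises the question of how small $\eta$ must be for the dive to reach its end. We study the most favorable case, in which the diameters are fixed and the pressures are unconstrained. A hydraulic solution then always exists, so every failure is caused by the dive itself.

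Earlier convergence results concern other mechanisms. Adaptive refinement methods (Nagarajan et al., 2019; Burlacu et al., 2020) maintain relaxations, whereas CVD can discard the solution. Palacios-Gomez et al. (1982) study successive linear programming with tangents and adaptive step bounds. Berghout & Kuczera (1997) solve pipe networks by refining linear approximations near the emerging solution. Luu & Chrobak (2023) give local convergence conditions for the Newton and Hardy Cross methods. We know of no result on the feasibility of the CVD iterations.

We establish two thresholds for this setting.

- **Equal widths.** Success on all networks with $m$ pipes requires $\eta-2$ to be exponentially small in $m$, and an exponentially small value suffices. Such a dive takes exponentially many iterations to halve its domains.
- **Equal power.** Changing only the initial widths makes $\eta-2$ of order $m^{-1/2}$ sufficient. This order is optimal even for networks of identical pipes.

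The proof for equal power also gives a test under which a design found during a dive is certain to satisfy its pressure bounds.

The positive result for equal power follows the short-step pattern of interior point methods (Renegar, 1988). Its closest precedent is Lemma 7 of Bubeck et al. (2018), which bounds the speed of a smoothing path for $\ell_p$ regression by a projection argument. An additional difficulty here is that the slope of the least squares line is not the derivative of its central value. This mismatch contracts in an energy norm, but it can be amplified exponentially in the maximum norm, which is the norm that decides feasibility. Our construction draws on the classical fact that passive resistor-capacitor circuits can have gain above one (Epstein, 1951; Fialkow & Gerst, 1952).

Section 2 defines the dive and states the main theorem. Sections 3 and 4 treat equal power and equal widths, and Section 5 concludes. Two linear estimates are proved in the appendices.

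## 2. Problem formulation

### 2.1. Problem setting

Fix an exponent $1<\alpha<2$ and let $\varphi(q)=|q|^{\alpha-1}q$. The Hazen-Williams law has $\alpha=1.85$. Fix also a number $P\ge2$ of sample points. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $P$ and may change from line to line. The unmarked norm $\|\cdot\|$ is the maximum norm.

A *network* is a connected multigraph with $m$ oriented pipes and resistances $r_e>0$. One node is a reservoir with fixed head. The other nodes have nonnegative demands with total $b$. A flow is *conserving* if it meets these demands. The *hydraulic solution* is the conserving flow for which there are heads with $h_u-h_v=r_e\varphi(q_e)$ on every pipe $e=(u,v)$.

Let $\langle\cdot\rangle$ denote the average over $P$ equally spaced points $t\in[-1,1]$, including both endpoints. The least squares line for $\varphi$ on $[q-\rho,q+\rho]$ takes at $q+d$ the value

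$$L(q,\rho,d)=M(q,\rho)+S(q,\rho)d,$$

where

$$M(q,\rho)=\langle\varphi(q+\rho t)\rangle,\qquad S(q,\rho)=\frac{\langle t\varphi(q+\rho t)\rangle}{\rho\langle t^2\rangle}.$$

Let $2<\eta\le4$ and put $\varepsilon=\ln(\eta/2)$, so that $(\eta-2)/4\le\varepsilon\le(\eta-2)/2$. The dive starts from the centers $q_0=0$ and uses the radii $\rho_{e,j}=\rho_{e,0}\exp(-\varepsilon j)$. Iteration $j$ computes the unique conserving flow $q_{j+1}=q_j+d_j$ for which there are heads with

$$h_u-h_v=r_eL(q_{e,j},\rho_{e,j},d_{e,j}),\qquad e=(u,v).\tag{1}$$

The dive *fails* if $|d_{e,j}|>\rho_{e,j}$ for some $e$ and $j$, because the linear model then has no solution within the domains.

### 2.2. Main result

A *width rule* is a positive function $w$ that prescribes the initial radii $\rho_{e,0}=Q\,w(r_e)$. We call $\eta$ *safe* for $w$ and $m$ if, on each network with at most $m$ pipes, the dive never fails once $Q$ is large enough.

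**Theorem 2.1.** *In the setting above, the following hold for all sufficiently large $m$ and all $2<\eta\le4$.*

*(a) For $w(r)=r^{-1/(\alpha+1)}$, every $\eta\le2+c/\sqrt m$ is safe.*

*(b) For any width rule, no $\eta\ge2+C/\sqrt m$ is safe.*

*(c) For $w\equiv1$, every $\eta\le2+\exp(-Cm)$ is safe.*

*(d) For $w\equiv1$, no $\eta\ge2+\exp(-cm)$ is safe.*

*For each $\eta$ in (b) or (d), a single network makes the dive fail for all sufficiently large $Q$.*

### 2.3. Properties of the least squares fit

Write $M_q$ and $M_\rho$ for the partial derivatives of $M$. Define the *mismatch*

$$E(q)=\frac{M_q(q,1)}{S(q,1)}-1.$$

By homogeneity, $M_q(q,\rho)=(1+E(q/\rho))S(q,\rho)$.

**Lemma 2.2.**

*(a) Both $S$ and $M_q$ lie between $c(\rho+|q|)^{\alpha-1}$ and $C(\rho+|q|)^{\alpha-1}$. Moreover, $|M_\rho|\le\alpha\rho^{\alpha-1}$.*

*(b) Moving from $(q,\rho)$ to $(q',\rho')$ changes each of $S$ and $M_q$ by at most $\alpha(|q-q'|+|\rho-\rho'|)^{\alpha-1}$.*

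*(c) The number $\kappa_0=\sup|E|$ is less than 1. The function $E$ is continuous, tends to 0 at infinity, and is not identically zero on $(1,\infty)$.*

*Proof.* Let $A(t)=\frac12[\varphi'(q+\rho t)+\varphi'(q-\rho t)]$, and let $D(t)$ be the mean of $A$ on $[0,t]$. Pairing $t$ with $-t$ gives

$$M_q=\langle A(|t|)\rangle,\qquad S=\langle t^2D(|t|)\rangle/\langle t^2\rangle .$$

Both are therefore averages of $\varphi'(q+\rho s)$ against fixed probability measures on $[-1,1]$. This gives the upper bounds on $S$ and $M_q$. The inequality $|\varphi'(x)-\varphi'(y)|\le\alpha|x-y|^{\alpha-1}$ gives (b) and the bound on $M_\rho=\langle t(\varphi'(q+\rho t)-\varphi'(q))\rangle$. One endpoint sample gives

$$M_q\ge(\alpha/P)(\rho+|q|)^{\alpha-1}\ge S/P.$$

Next take $\rho=1$ and $q\ge0$. The function $A$ decreases on $[0,q]$, by concavity of $\varphi'$ on the positive axis, and increases afterwards. Hence $D(t)\ge A(q)=2^{\alpha-2}A(0)$. For $t>q$, put $x=t+q$ and $y=t-q$. Then

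$$D(t)=\frac{x^\alpha+y^\alpha}{x+y}\ge\frac{x^{\alpha-1}+y^{\alpha-1}}2=\frac{A(t)}\alpha .$$

Thus the nondecreasing function $U(t)=\max\{A(0),A(t)\}$ satisfies $A\le U\le k_0D$, where $k_0=\max\{\alpha,2^{2-\alpha}\}<2$. Chebyshev's sum inequality yields

$$M_q\le\langle U(|t|)\rangle\le\langle t^2U(|t|)\rangle/\langle t^2\rangle\le k_0S.$$

This proves the lower bound on $S$. It also gives $1/P\le1+E\le k_0$, so $\kappa_0<1$.

Finally, $|M_q(q,1)-S(q,1)|\le2\alpha$, so $E$ tends to 0. As $q\downarrow1$,

$$M_q(q,1)-M_q(1,1)=(\alpha/P)(q-1)^{\alpha-1}+O(q-1).$$

Since $S$ is locally Lipschitz, the two functions cannot coincide on $(1,\infty)$. □

We set $\kappa=(1+\kappa_0)/2$ and abbreviate $S_{e,j}=S(q_{e,j},\rho_{e,j})$ and $E_{e,j}=E(q_{e,j}/\rho_{e,j})$. Subtracting two consecutive instances of (1) shows that the numbers

$$r_e\big(S_{e,j+1}d_{e,j+1}+R_{e,j}\big)\tag{2}$$

are head differences, where $R_{e,j}=M(q_{e,j+1},\rho_{e,j+1})-L(q_{e,j},\rho_{e,j},d_{e,j})$. Lemma 2.2 gives

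$$|R_{e,j}-E_{e,j}S_{e,j}d_{e,j}|\le|d_{e,j}|^\alpha+\alpha\varepsilon\rho_{e,j}^\alpha.\tag{3}$$

The step $d_{j+1}$ is a circulation, so it is orthogonal to the vector (2).

## 3. Domains of equal power

### 3.1. A guarantee of feasibility

A pipe carrying the flow $\rho$ dissipates the power $r_e\rho^{\alpha+1}$. Define

$$\mu_j=\min_e r_e\rho_{e,j}^{\alpha+1},\qquad K=\frac1{\mu_j}\sum_e r_e\rho_{e,j}^{\alpha+1},\qquad \Delta_j^2=\frac1{\mu_j}\sum_e r_eS_{e,j}d_{e,j}^2 .$$

The number $K$ does not depend on $j$. Its smallest possible value is $m$, attained by the rule in Theorem 2.1(a).

**Proposition 3.1.** *Suppose that $\varepsilon\le c/\sqrt K$ and that some conserving flow $f$ satisfies $|f_e|\le c\rho_{e,0}/\sqrt K$ for all $e$. Then the dive never fails and converges to the hydraulic solution. At iteration $j$, the fitted value on pipe $e$ differs from $\varphi(q_{e,j+1})$ by at most $C\rho_{e,j}^\alpha$.*

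*Proof.* Lemma 2.2(a) gives $|d_{e,j}|\le C\Delta_j\rho_{e,j}$. Suppose that $\Delta_j$ and $\varepsilon$ are at most a small constant $\bar\Delta$. Then iteration $j$ does not fail. The ratios $S_{e,j+1}/S_{e,j}$ and $\mu_{j+1}/\mu_j$ are $1+O(\bar\Delta^{\alpha-1})$, and (3) gives

$$|R_{e,j}|\le(\kappa_0+C\bar\Delta^{\alpha-1})S_{e,j}|d_{e,j}|+\alpha\varepsilon\rho_{e,j}^\alpha .$$

Orthogonality to (2) and the Cauchy-Schwarz inequality imply

$$\mu_{j+1}\Delta_{j+1}^2\le\sum_e r_eR_{e,j}^2/S_{e,j+1}.$$

Moreover, $\sum_e r_e\rho_{e,j}^{2\alpha}/S_{e,j}\le CK\mu_j$. For $\bar\Delta$ small enough, the triangle inequality therefore yields

$$\Delta_{j+1}\le\kappa\Delta_j+C\varepsilon\sqrt K\le\bar\Delta,\tag{4}$$

provided that $c$ is small.

Since $M(0,\rho)=0$, the first step minimizes $\sum_e r_eS_{e,0}q_e^2$ over conserving flows. Comparison with $f$ gives $\Delta_0\le\bar\Delta$, which starts the induction.

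The Hölder bound on $\varphi'$ gives $M=\varphi(q)+O(\rho^\alpha)$ and $S=\varphi'(q)+O(\rho^{\alpha-1})$, and hence the stated fitting error. The steps are summable, and passing to the limit in (1) identifies the limit. □

The induction can start at any iteration. This gives a test that applies to the design problem.

**Corollary 3.2.** *Suppose that the MILPs also select the resistances from a catalog and impose bounds on the heads, with the flows bounded only by their domains. Let iteration $j$ return a design for which $\varepsilon\le c/\sqrt K$, $\Delta_j\le\bar\Delta$, and every head bound has slack at least $C\sum_e r_e\rho_{e,j}^\alpha$. If this design is kept, all later MILPs are feasible. Its hydraulic solution satisfies the head bounds.*

*Proof.* By (4), all later steps stay in their domains. Let $(q,h)$ be the solution of an iteration $i\ge j$, let $(q^*,h^*)$ be the hydraulic solution, and put $p=h-h^*$.

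The circulation $q-q^*$ has zero net flow out of each superlevel set of $p$. Every level between $\min p$ and $\max p$ is therefore crossed by a pipe, oriented from $u$ above the level to $v$ below it, on which $q_e\le q_e^*$. Monotonicity of $\varphi$ and the fitting error give $p_u-p_v\le Cr_e\rho_{e,i}^\alpha$ on this pipe. These intervals cover the range of $p$, and $p$ vanishes at the reservoir. Hence $\|p\|\le C\sum_e r_e\rho_{e,j}^\alpha$. Twice this bound is sufficient slack. □

### 3.2. A matching limit

**Proposition 3.3.** *For each $k\ge1$, there is a network of $3k^2+1$ identical pipes with the following property. If $\varepsilon>C/k$, the dive fails from every common initial radius $\rho_0\ge2$, at an iteration with radius at least $1/2$.*

*Proof.* Define $x>3$ by $M(x,1)=2M(3,1)$, and put $\Phi(\rho)=2M(3,\rho)-M(x,\rho)$. We have

$$M_\rho(q,\rho)=\tfrac12\big\langle|t|\,[\varphi'(q+\rho|t|)-\varphi'(q-\rho|t|)]\big\rangle .$$

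This is positive for $q>0$ and decreasing in $q$ for $q>\rho$. Hence $\Phi(1)=0$ and $\Phi'\ge M_\rho(3,\rho)\ge c$ on $[1/2,2]$.

Join the reservoir to a node $u$ by $k$ disjoint paths of $k$ pipes, and to a node $v$ by $k$ disjoint paths of $2k$ pipes. Give $u$ and $v$ the demands $kx$ and $3k$. Add one pipe from $u$ to $v$, and call its flow $y_j$. By symmetry, for $j\ge1$ the paths carry $x+y_j/k$ and $3-y_j/k$. Suppressing the radius $\rho_j$ and writing $y=y_j$, we obtain from (1)

$$\begin{aligned}k\Phi(\rho_j)={}&M(y)+k[M(x+y/k)-M(x)]+2k[M(3)-M(3-y/k)]\\&+[S(y)+S(x+y/k)+2S(3-y/k)](y_{j+1}-y_j).\end{aligned}\tag{5}$$

Suppose that $\rho_j\in[1/2,2]$ and that iteration $j$ does not fail. The three terms in the first line have the sign of $y$. The absolute value of their sum lies between $c|y|^\alpha$ and $C(1+|y|)^\alpha$. The second line is $O((1+|y|)^{\alpha-1})$.

Choose $j$ with $\rho_j\ge1>\rho_{j+1}$, and suppose that iterations $j$ and $j+1$ both succeed. The signs of $\Phi$ give $y_j\ge-C$ and $y_{j+1}\le C$. These flows differ by at most 2, so both are bounded. Now (5) gives $k(\Phi(\rho_j)-\Phi(\rho_{j+1}))\le C$, and therefore $k\varepsilon\le C$. □

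## 4. Domains of equal width

In this section, all pipes have the same radius $\rho_j$.

### 4.1. A guarantee of feasibility

Here $K$ can be arbitrarily large, so we use the following estimate, proved in Appendix A.

**Lemma 4.1.** *Let $\Pi$ be the projection onto circulations that is orthogonal for arbitrary positive pipe weights. Let $\mathbf E$ be diagonal with entries in $[-\kappa_0,\kappa_0]$. Then $\|\Pi\|\le m$ and $\|(\Pi\mathbf E)^i\Pi\|\le\Gamma\kappa^i$ for all $i\ge0$, where $\Gamma=C^m$.*

**Proposition 4.2.** *If $\varepsilon\le\exp(-Cm)$ and $\rho_0\ge b\exp(Cm)$, the dive never fails.*

*Proof.* Choose $J=O(m)$ with $\Gamma\kappa^{J-1}\le1/8$. Let $a>0$ be small and assume $\varepsilon\le a^2$. We claim that $\|d_j\|\le a\rho_j$ implies

$$\|d_{j+i}\|\le2\Gamma a\rho_j\quad(0\le i\le J),\qquad\|d_{j+J}\|\le a\rho_j/4.\tag{6}$$

Scale so that $\rho_j=1$. Let $\Pi$ have the weights $r_eS_{e,j}$, and let $\mathbf E=\operatorname{diag}(E_{e,j})$. Suppose that the first bound in (6) holds up to some $i<J$. Through iteration $j+i+1$, the centers and radii have then moved by at most $3J\Gamma a$.

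Projecting (2) with the weights of iteration $j+i+1$ gives $\|d_{j+i+1}\|\le Cm\Gamma a$. Now replace the coefficients in (2) and (3) by their values at iteration $j$. Lemma 2.2(b) bounds the resulting error, and we obtain

$$d_{j+i+1}=-\Pi(\mathbf Ed_{j+i}+f_i),\qquad\|f_i\|\le CmJ\Gamma^2a^\alpha .$$

Unrolling this recursion and applying Lemma 4.1 gives

$$\|d_{j+i+1}\|\le\Gamma\kappa^ia+CmJ^2\Gamma^3a^\alpha .$$

For a suitable $a=\exp(-O(m))$, the last term is at most $a/8$, which proves (6). We may also assume that $2\Gamma a\le1/2$ and $\exp(-\varepsilon J)\ge1/2$. Then none of these iterations fails, and the hypothesis holds again at $j+J$.

Finally, $d_0$ obeys a linear resistance law and is therefore acyclic. Thus $\|d_0\|\le b\le a\rho_0$. □

### 4.2. An amplifying network

**Proposition 4.3.** *For every sufficiently small $\varepsilon$, there is a network with at most $C\ln(1/\varepsilon)$ pipes on which the dive fails from every common initial radius $\rho_0\ge2$, at an iteration with radius at least $1/2$.*

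The idea is that, near a constant flow $B$, the fitted loss responds to a perturbation $y$ through the combination $y_{j+1}+E(B)y_j$. A pipe thus remembers the previous iterate, and pipes with different mismatches can be combined to amplify oscillations. An oscillation of size $\varepsilon^\alpha$ arises when a sample point crosses zero.

We first describe the network, using supplies that will later be delivered from the reservoir. Let $\zeta$ be the delay operator, $(\zeta x)_j=x_{j-1}$. By Lemma 2.2(c), there are rational $B_1,B_2>1$ for which $E_i=E(B_i)$ satisfy $E_1\ne E_2$ and $|E_i|\le1/10$.

**Links.** A link of type $i$ and weight $p$ from $u$ to $v$ consists of a new node with demand $2B_i$, joined to $u$ and $v$ by pipes of resistance $1/(2pS(B_i,1))$. Each of $u$ and $v$ receives a supply $B_i$. The pipe from $u$ carries $B_i+y$ and the pipe from $v$ carries $B_i-y$. We call $y$ the *signal* of the link. Since $M$ and $S$ are smooth near $(B_i,1)$, the fitted loss from $u$ to $v$, for small signals and $\rho_j$ near 1, is

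$$p^{-1}(y_{j+1}+E_iy_j)+O\big((|y_j|+|\rho_j-1|)(|y_j|+|y_{j+1}|)\big).\tag{7}$$

**Splitters.** A splitter is a node with two outgoing links. We will arrange for their losses to be equal. To first order, an incoming signal $x$ is then divided in one of two ways.

- Links of types 1 and 2 with unit weights receive $Fx$ and $(1-F)x$, where $F=(1+E_2\zeta)/(2+(E_1+E_2)\zeta)$.
- Two links of type 1 with weights $p$ and $1-p$ receive $px$ and $(1-p)x$.

**Stages.** For an odd integer $\nu\ge3$, take nodes $(i,k)$ with $0\le k\le i\le\nu$. The input node is $(0,0)$. For $i<\nu$, node $(i,k)$ is a splitter of the first kind, sending the part $F$ to $(i+1,k+1)$ and the rest to $(i+1,k)$. Identify $(\nu,0)$ and $(\nu,\nu)$ with a node $o$ common to all stages. Every other node $(\nu,k)$ sends the fraction $4k(\nu-k)/\nu^2\in(0,1)$ to the output node and the rest to $o$.

This is the Bernstein polynomial construction familiar from Bernoulli factories (Keane & O'Brien, 1994). By the binomial moment formulas, the first-order response of a stage is

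$$G=4(1-1/\nu)F(1-F).$$

Write $G(\omega)$ for its value at $\zeta=\exp(-\mathrm i\omega)$.

**Lemma 4.4.** *For large $\nu$, the function $|G(\omega)|$ on $[0,\pi]$ attains its maximum $g>1$ at a unique point $\omega_0\in(0,5\pi/6)$, where its second derivative is negative. Moreover, $|G(0)|<1$.*

*Proof.* Put $\bar E=(E_1+E_2)/2$ and $D=(E_2-E_1)/2$. Then

$$4F(1-F)=\frac{(1+E_1\zeta)(1+E_2\zeta)}{(1+\bar E\zeta)^2}=1-Y,\qquad Y=\Big(\frac{D\zeta}{1+\bar E\zeta}\Big)^2.$$

The quantities $X_i=|1+E_i\zeta|^2$ and $X=|1+\bar E\zeta|^2$ are affine in $\cos\omega$. Thus $|1-Y|^2=X_1X_2/X^2$ is a polynomial of degree at most two in $(\cos\omega)/X$, which is a regular coordinate on $(0,\pi)$.

This polynomial is below 1 at $\omega=0$ and $\omega=\pi$. It exceeds 1 at $\cos\omega=-\bar E$, where $X_1=X_2=X+D^2$. It is therefore strictly concave with an interior maximum. For $\omega\ge5\pi/6$, we have $|Y|\le1/81$ and $|\arg Y|\le\pi/3+2\arcsin(0.1)<1.25$, so $|1-Y|<1$. It remains to take $\nu$ large. □

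Fix such a $\nu$. Put $A_n=\varepsilon^\alpha g^n/\sqrt{n+1}$, and let $N$ be the first index with $A_N\ge a_*$, where $a_*$ is a small constant chosen below. Then $N=O(\ln(1/\varepsilon))$, and $A_n\le ga_*$ for $n\le N$.

**The base network.** Chain $N$ stages, identifying each output node with the next input node and the last with $o$. Add a *seed* node with supply 3. Join it to the first input node by a pipe of resistance $r'=1/M(1,1)$, and to $o$ by a pipe of resistance $r''=1/M(2,1)$. Give these two end nodes the demands 1 and 2.

Choose $B_0>0$ that is not a sample point and such that $3$, $B_1$ and $B_2$ are integer multiples of $B_0$. Replace every $B_0$ units of supply by a *feeder*, which is a pipe of unit resistance from the reservoir. Total supply equals total demand, so the mean feeder flow is $B_0$.

**The final network.** Number the seed and the splitters $1,\dots,I$ in topological order. Multiply the resistances in the two branches leaving node $i$ by $\lambda^i$, where $\lambda>0$ is small. Then replace every pipe by $H$ parallel copies in series with one pipe of resistance $\lambda^{I+1}$, and multiply all demands by $H$. The integer $H$ will be a constant, so the network has $O(N)$ pipes.

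### 4.3. Analysis of the dive

We need one more linear estimate, proved in Appendix B. Sequences in this lemma are indexed by $\mathbb Z$.

**Lemma 4.5.** *For bounded sequences, $\|G^nx\|\le Cg^n\|x\|$. Further, fix $k_*\ne0$ and $|E_*|<1$, and let*

$$z=\ell+\varepsilon^\alpha k_*\,\zeta(1+E_*\zeta)^{-1}\varphi(\cdot+\gamma),\tag{8}$$

*where $\ell$ is affine, $|\ell_j|\le C\varepsilon(1+|j|)$, and $|\gamma|\le C$. Then $G^nz=l+f$, where*

$$|l_j|\le C\varepsilon(1+|j|)+C\varepsilon^\alpha(1+|j|)^\alpha,\qquad\|f\|\le CA_n,$$

*and $|f_j-f_{j-1}|\ge cA_n$ for some $|j|\le C(n+1)^{3/2}$.*

*Proof of Proposition 4.3.* Put $\Lambda=\lceil\ln(1/\varepsilon)\rceil$, $T=\Lambda^4$, $\sigma=\varepsilon T$ and $\delta=2/H$. We choose $a_*$, $\delta$, $\varepsilon$ and $\lambda$ small, in that order. The constants in Steps 2–5 do not depend on these choices.

Shift the iteration index so that $\rho_j=\exp(-\varepsilon(j+\gamma_0))$ with $\gamma_0\in[0,1]$. The window $|j|\le T$ begins after the first iteration, and $\rho_j=1+O(\sigma)$ throughout it.

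*Step 1: Reduction to the base network.* Suppose that, for a sequence $\lambda\to0$, some dive with initial radius at least 2 survives the window. Parallel copies carry equal flows, and the pipe in series with them carries their sum. The steps on the copies are therefore at most $\delta$.

The flows in the window are bounded independently of $\lambda$. Indeed, if $|q|\ge C\rho$ and $|d|\le\rho$, then $L(q,\rho,d)$ has the sign of $q$. By (1), every directed cycle of $q_j$ thus contains a flow smaller than $C\rho_j$. Decomposition into paths and cycles gives $\|q_j\|\le b+Cm$.

Following branches down to $o$, we see that the head at node $i$ is $h_o+O(\lambda^i)$, with constants that may depend on the size of the network. The losses on the two branches leaving node $i$ therefore differ by $O(\lambda^{i+1})$, and the feeder losses differ by $O(\lambda)$. Divide the former by $\lambda^i$ and pass to a subsequence on which $\gamma_0$ and all flows in the window converge. The limit is a sequence of conserving flows on the base network with three properties:

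1. All steps are at most $\delta$.
2. All feeders have the same fitted loss.
3. The two branches leaving the seed, or any splitter, have the same fitted loss.

We show that no such sequence exists. Two observations are used repeatedly. First, since $\sigma\le\delta$, Lemma 2.2(a) gives

$$L(q,\rho_j,d)=M(\tilde q,1)\quad\text{with }|\tilde q-q|\le C\delta\qquad(|d|\le\delta).\tag{9}$$

Second, if $|u_{j+1}|\le\kappa|u_j|+s$ and $u$ is initially bounded, then $|u_j|\le Cs+\varepsilon^3$ after $\Lambda^2$ steps. Whenever we use such a contraction, we discard $\Lambda^2$ indices at the left end of the window. This happens $O(N)$ times, so the indices $|j|\le T/2$ always remain.

*Step 2: The feeders.* Write their flows as $B_0+u_j$, where the vector $u_j$ has mean zero. Property 2 and (9) give $\|u_j\|\le C\delta$. The fitted losses are then

$$M(B_0,\rho_j)+S(B_0,1)\big(u_{j+1}+E(B_0)u_j\big)+O\big(\delta(\|u_j\|+\|u_{j+1}\|)\big).$$

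Subtracting their mean gives $\|u_{j+1}\|\le\kappa\|u_j\|$, so $\|u_j\|\le\varepsilon^3$ on the remaining window. Every node other than $o$ has boundedly many feeders. Signals are therefore conserved at these nodes up to $O(\varepsilon^3)$.

*Step 3: The seed.* Its pipes carry $1+x_j$ and $2-x_j+O(\varepsilon^3)$, and $x$ is the input signal of the first stage. Property 3 and (9) give $x_j=O(\delta)$. Put

$$s_j=\rho_j-1=-\varepsilon(j+\gamma_0)+O(\sigma^2).$$

On the first pipe, the sample $t=-1$ contributes $\varphi(x_j-s_j)/P$ to $M$. All other contributions to $M$ on the two pipes are smooth, and $S$ is locally Lipschitz. Equality of the losses becomes

$$x_{j+1}+E_*x_j=k_1s_j-k_2\varphi(x_j-s_j)+O\big((|x_j|+|x_{j+1}|+\sigma)^2\big).\tag{10}$$

With $S_*=r'S(1,1)+r''S(2,1)$, the coefficients are

$$1+E_*=\frac{r'M_q(1,1)+r''M_q(2,1)}{S_*},\qquad k_1=\frac{r''M_\rho(2,1)-r'M_\rho(1,1)}{S_*},\qquad k_2=\frac{r'}{PS_*}.$$

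Here $|E_*|\le\kappa_0$. Also $|M_\rho|\le M_q$, strictly at $(2,1)$, so $\beta=1-k_1/(1+E_*)$ is positive.

We apply contraction to (10) three times. The first application gives $x_j=O(\sigma)$. The second gives $x_j=\ell_j+O(\sigma^\alpha)$, where $\ell$ is the affine solution of $\ell_{j+1}+E_*\ell_j=-k_1\varepsilon(j+\gamma_0)$. Consequently,

$$x_j-s_j=\beta\varepsilon(j+\gamma)+O(\sigma^\alpha)$$

for a bounded $\gamma$. Substituting this into (10) and contracting once more gives

$$x_j=z_j+O(\sigma^{\alpha'}),\qquad\alpha'=\min\{2,2\alpha-1\}>\alpha,\tag{11}$$

where $z$ has the form (8) with $k_*=-k_2\beta^\alpha$.

*Step 4: One stage.* Suppose that the input $x$ of a splitter is bounded on the current window by a small number $a$. By (9), the loss on a link has the sign of its signal once that signal exceeds $C\delta$ in absolute value. The two outgoing signals have equal losses and sum to $x+O(\varepsilon^3)$, so both are $O(a+\delta)$.

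We may therefore use (7). For either outgoing signal $y$, it expresses $y_{j+1}+E'y_j$ as a fixed linear combination of $x_j$ and $x_{j+1}$. Here $E'$ is $(E_1+E_2)/2$ or $E_1$, and the error is

$$O\big((|y_j|+a+\sigma)(|y_j|+|y_{j+1}|+a)+\varepsilon^3\big).$$

One contraction gives $y=O(a+\varepsilon^3)$. A second shows that $y$ equals its first-order value up to $O(a^2+\sigma^2)$.

A stage has boundedly many splitters. If its input $x$ is bounded by $a$, its output is thus

$$Gx+O(a^2+\sigma^2)\tag{12}$$

on the remaining window. In (12), we may extend $x$ outside its window by any sequence of size $O((1+|j|)^2)$, because the kernel of $G$ is causal and decays exponentially.

*Step 5: The whole chain.* Let $x^{(0)}$ be the seed signal and $x^{(n)}$ the output of stage $n$. Define $\xi^{(n)}=x^{(n)}-G^nz$ on the window that remains after stage $n$. Outside that window, set $\xi^{(0)}=0$ and $\xi^{(n)}=G\xi^{(n-1)}$.

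We prove by induction that $\|\xi^{(n)}\|\le A_n$ for $n\le N$. For $n=0$, this follows from (11). If it holds for all $k<n$, then Lemma 4.5 and (12) give

$$\|\xi^{(k+1)}-G\xi^{(k)}\|\le C(A_k^2+\sigma^2)\qquad(k<n).$$

As in the usual passage from linear to nonlinear instability (Guo & Strauss, 1995), we sum these errors:

$$\|\xi^{(n)}\|\le Cg^n\sigma^{\alpha'}+C\sum_{k<n}g^{n-k}(A_k^2+\sigma^2)\le C\big(\sqrt{N+1}\,\varepsilon^{\alpha'-\alpha}T^{\alpha'}+a_*\big)A_n .$$

The first term in parentheses tends to 0 with $\varepsilon$. The coefficient of $A_n$ can therefore be made arbitrarily small, which closes the induction.

By Lemma 4.5, the signal $x^{(N)}$ now has a step of size at least

$$cA_N-C\sigma-2\|\xi^{(N)}\|\ge ca_*/2$$

at an index $|j|\le C(N+1)^{3/2}<T/2$. But $x^{(N)}$ is a sum of fewer than $\nu$ link signals, so property 1 bounds its steps by $\nu\delta$. For $\delta<ca_*/(2\nu)$, this is a contradiction. Hence, for some $\lambda>0$, every dive with initial radius at least 2 fails by the end of the window. □

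*Proof of Theorem 2.1.* Part (a) is Proposition 3.1 with $K=m$. Part (b) follows from Proposition 3.3, because every width rule gives equal radii to identical pipes. Part (c) is Proposition 4.2. Part (d) follows from Proposition 4.3 for small $\varepsilon$, and from Proposition 3.3 with a constant $k$ for the remaining values. □

**Remark (initialization and stopping).** The failures also occur with the initialization and stopping test of Algorithm 1 of Choudhary et al.

Attach a dead-end pipe with unit demand to the reservoir. For large initial radius, its fitting error is at least $M(1,1/2)-1>0$ until the radius falls below $1/2$. No smaller tolerance can therefore stop the dive before it fails.

Next replace every pipe by three parallel copies and triple the demands, which leaves the dive unchanged. Give all pipes a common capacity $Q$ that is at least the total demand. Any copy can then carry $\pm Q$ while the other two compensate, so their bound tightening step returns exactly $[-Q,Q]$. Adding pressure bounds cannot prevent the failure.

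**Remark (the role of the slope).** Suppose that the fitted slope $S$ is replaced by the average derivative $M_q$. The mismatch then vanishes, and (3) with $\|\Pi\|\le m$ gives

$$\|d_{j+1}\|/\rho_{j+1}\le Cm\big((\|d_j\|/\rho_j)^\alpha+\varepsilon\big).$$

Thus $\varepsilon\le cm^{-\alpha/(\alpha-1)}$ is safe for equal widths. The exponential threshold comes from combining equal widths with the regression slope.

## 5. Conclusions

On fixed networks without pressure bounds, the reduction factor that guarantees a complete dive from wide initial domains depends sharply on their relative widths. Equal widths require $2+\exp(-\Theta(m))$, whereas equal power permits $2+\Theta(m^{-1/2})$. For the Hazen-Williams law, equal power means widths roughly proportional to $(\text{diameter})^{1.71}(\text{length})^{-0.35}$.

These are worst-case results with unoptimized constants, and we report no experiments. By Proposition 3.1, failure at exponentially small $\varepsilon$ requires exponentially varying resistances, so we do not claim that it explains the failures on the benchmark instances. For variable diameters, our positive result is limited to the test in Corollary 3.2. It remains open whether widths that depend on the whole network, but not on its demands, can improve on the order $m^{-1/2}$.

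## References

Ben-Tal, A., & Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 165–170.

Berghout, B. L., & Kuczera, G. (1997). Network linear programming as pipe network hydraulic analysis tool. *Journal of Hydraulic Engineering*, 123, 549–559.

Bragalli, C., D'Ambrosio, C., Lee, J., Lodi, A., & Toth, P. (2012). On the optimal design of water distribution networks: a practical MINLP approach. *Optimization and Engineering*, 13, 219–246.

Bubeck, S., Cohen, M. B., Lee, Y. T., & Li, Y. (2018). An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. arXiv:1711.01328.

Burlacu, R., Geißler, B., & Schewe, L. (2020). Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes. *Optimization Methods and Software*, 35, 37–64.

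Choudhary, S. K., Dey, S. S., & Sahinidis, N. V. Water network design and operation optimization: Leveraging approximations. Manuscript.

Epstein, H. (1951). Synthesis of passive RC networks with gains greater than unity. *Proceedings of the IRE*, 39, 833–835.

Fialkow, A., & Gerst, I. (1952). The transfer function of general two terminal-pair RC networks. *Quarterly of Applied Mathematics*, 10, 113–127.

Guo, Y., & Strauss, W. A. (1995). Instability of periodic BGK equilibria. *Communications on Pure and Applied Mathematics*, 48, 861–894.

Keane, M. S., & O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 213–219.

Luu, H., & Chrobak, M. (2023). A note on local convergence of iterative processes for pipe network analysis. arXiv:2312.07681.

Nagarajan, H., Lu, M., Wang, S., Bent, R., & Sundar, K. (2019). An adaptive, multivariate partitioning algorithm for global optimization of nonconvex programs. *Journal of Global Optimization*, 74, 639–675.

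Palacios-Gomez, F., Lasdon, L., & Engquist, M. (1982). Nonlinear optimization by successive linear programming. *Management Science*, 28, 1106–1120.

Renegar, J. (1988). A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40, 59–93.

Thomée, V. (1965). Stability of difference schemes in the maximum-norm. *Journal of Differential Equations*, 1, 273–292.

## Appendix A. Proof of Lemma 4.1

If the network is a tree, then $\Pi=0$. Otherwise, let the columns of $Z$ be the fundamental cycles of a spanning tree, and let $W$ be the diagonal matrix of weights. For complex $|\zeta|\le1/\kappa$, put $V=W(I+\zeta\mathbf E)$.

Write $Z^\top VZ=X+\mathrm iY$ with $X$ and $Y$ real symmetric. Then $X\succeq(1-\kappa_0/\kappa)Z^\top WZ$. Since $X^{-1/2}YX^{-1/2}$ has real eigenvalues,

$$|\det Z^\top VZ|\ge\det X\ge(1-\kappa_0/\kappa)^m\det Z^\top WZ .$$

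Cramer's rule and the Cauchy-Binet formula give the classical identities (see Ben-Tal & Teboulle, 1990)

$$\Pi_V:=Z(Z^\top VZ)^{-1}Z^\top V=\frac{\sum_B\big(\prod_{e\in B}V_e\big)\Pi_B}{\det Z^\top VZ},\qquad\det Z^\top VZ=\sum_B\prod_{e\in B}V_e.$$

Here $B$ ranges over the complements of spanning trees, and $\Pi_B$ maps a vector to the circulation that agrees with it on $B$. The entries of $\Pi_B$ are $0$ or $\pm1$. At $\zeta=0$, this gives $\|\Pi\|\le m$. Since $|V_e|\le2W_e$, it also gives $\|\Pi_V\|\le C^m$ throughout the disc.

The circulation $x=\Pi_V(I+\zeta\mathbf E)^{-1}f$ satisfies $Z^\top Vx=Z^\top Wf$, that is, $x+\zeta\Pi\mathbf Ex=\Pi f$. The Taylor coefficients of $\Pi_V(I+\zeta\mathbf E)^{-1}$ are therefore $(-\Pi\mathbf E)^i\Pi$. Cauchy's estimate on $|\zeta|=1/\kappa$ completes the proof. □

## Appendix B. Proof of Lemma 4.5

Write $\hat u(\omega)=\sum_ju_j\exp(-\mathrm ij\omega)$. Lemma 4.4 gives

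$$|G(\omega)|\le g\exp\big(-c(|\omega|-\omega_0)^2\big),\qquad|\omega|\le\pi,\tag{13}$$

and the reverse inequality holds near $\pm\omega_0$ with a different constant.

*An $\ell_1$ estimate.* We first show, by the method used for difference schemes (Thomée, 1965), that the sequence with transform $G^n\chi$ has $\ell_1$ norm at most $Cg^n$ whenever the periodic function $\chi$ has bounded $C^1$ norm.

By a partition of unity and symmetry, we may assume that $\chi$ vanishes near $-\omega_0$. At the maximum, $G'/G=-\mathrm i\tau$ for a real $\tau$. Let $j_0$ be an integer nearest to $n\tau$. Then $|nG'+\mathrm ij_0G|\le C(1+n|\omega-\omega_0|)$. By (13), the function $\exp(\mathrm ij_0\omega)G^n\chi$ has $L^2$ norm at most $Cg^n(n+1)^{-1/4}$, and its derivative has $L^2$ norm at most $Cg^n(n+1)^{1/4}$. Apply Parseval's identity and the Cauchy-Schwarz inequality separately to $|j-j_0|\le\sqrt{n+1}$ and to the remaining indices. This proves the estimate, and $\chi=1$ gives the first assertion of the lemma.

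*Low frequencies.* Choose a smooth, even, periodic function $\psi$ that equals 1 near 0 and on whose support $|G|<1$. Let $\Psi$ be the corresponding convolution. The functions $G^n\psi$ are uniformly bounded in $C^4$, so their kernels are $O((1+|j|)^{-4})$. Hence $l=G^n\Psi z$ satisfies the stated bound.

*The remaining frequencies.* The function $1-\psi$ is a smooth multiple of $(1-\exp(-\mathrm i\omega))^3$. Thus $I-\Psi$ annihilates $\ell$. Third differences of $\varphi$ are $O((1+|t|)^{\alpha-3})$, so $(I-\Psi)z=\varepsilon^\alpha u$ with $u$ summable.

Away from zero, the Fourier transform of $\varphi$ is a nonzero multiple of $\operatorname{sign}(\omega)|\omega|^{-\alpha-1}$. Poisson summation, applied to the third difference of $\varphi$, shows that $\hat u(\omega)$ is a fixed nonzero multiple of

$$\frac{(1-\psi(\omega))\exp(-\mathrm i\omega)}{1+E_*\exp(-\mathrm i\omega)}\sum_{k\in\mathbb Z}\frac{\operatorname{sign}(\omega+2\pi k)\exp(\mathrm i\gamma(\omega+2\pi k))}{|\omega+2\pi k|^{\alpha+1}} .$$

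Its $C^1$ norm is bounded uniformly for $|\gamma|\le C$. At $\omega_0<5\pi/6$, the term $k=0$ dominates, since

$$\sum_{k\ne0}\Big|\frac{\omega_0}{\omega_0+2\pi k}\Big|^{\alpha+1}\le\sum_{k\ne0}\Big(\frac{\omega_0}{\omega_0+2\pi k}\Big)^2=\frac{(\omega_0/2)^2}{\sin^2(\omega_0/2)}-1<0.85 .$$

Therefore $|\hat u(\omega_0)|\ge c$, uniformly in $\gamma$.

Put $f=\varepsilon^\alpha G^nu$. Integrating (13) gives $\|f\|\le CA_n$. For $v=(1-\zeta)G^nu$, integration near $\omega_0$ gives $\|v\|_2^2\ge cg^{2n}/\sqrt{n+1}$, and the $\ell_1$ estimate gives $\|v\|_1\le Cg^n$. Hence

$$\|v\|\ge\|v\|_2^2/\|v\|_1\ge cg^n/\sqrt{n+1}.$$

Finally, integration by parts gives $|v_j|\le C(n+1)g^n/|j|$ for $j\ne0$. The maximum is therefore attained at an index with $|j|\le C(n+1)^{3/2}$. □
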